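# On the Smallest MMSE for the Norm of a Noisy Gaussian Vector When the Retained Entries Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $l_2$ norm of a standard Gaussian vector $\mathbf X\in\mathbb R^n$ when all but $K$ entries are set to $0$ and white Gaussian noise of variance $\sigma^2$ is added. In the work of Dytso et al. [1] and Mukhopadhyay [2] the retained set does not depend on $\mathbf X$. For fixed $\sigma$, the minimum mean square error (MMSE) then cannot tend to $0$. We determine how much is gained when the retained set may depend on $\mathbf X$ through a rule known to the estimator. For $n\ge3$, $1\le K\le n/2$ and $\sigma>0$, the smallest MMSE is
$$\operatorname{Var}\|\mathbf X\|_2\cdot\exp\Big(-\Theta\Big(\frac K{1+\sigma^2}+(1-\sigma)_+^2K\log\frac nK\Big)\Big),$$
with universal constants. There is thus a phase transition at $0$ dB. We also find the largest mutual information between the norm and the measurement, up to $O(\log(2+\log(n/K)))$ per retained entry for fixed $\sigma$. For $K=1$ and fixed $\sigma<1$, we find the exact polynomial decay exponent of the smallest MMSE.

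## 1. Introduction

We work with the measurement model of [2],
$$\mathbf Y=\mathbf{BX}+\mathbf N,\tag{1}$$
where $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $\mathbf B$ is the diagonal $0$–$1$ matrix supported on a set $S\subset[n]$ of size $K$. The noise $\mathbf N\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n)$ is independent of $(\mathbf X,S)$. The task is to estimate $R=\|\mathbf X\|_2$ from $\mathbf Y$ alone. A *retention rule* is a conditional law of $S$ given $\mathbf X$. The estimator knows the rule but not $S$.

Dytso, Cardone and Poor [1] studied the case $K=n$. Mukhopadhyay [2] took $S$ uniform and independent of $\mathbf X$. Both papers conclude that the MMSE is $o(n)$. One motivation given in [2] is limited storage, which forces a device to discard most entries. Such a device can look at the entries before discarding them. We ask how far the MMSE can be reduced in this way, when the retained values cannot be altered and their positions are hidden in noise.

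Data-dependent sampling has been studied for other targets, with the sampled positions known to the receiver [3, 4]. Model (1) can also be viewed as a channel whose state is known to the encoder, in the sense of Gel'fand and Pinsker [5]. Their capacity formula would concern fixed $K/n$ and a message independent of the state. Here the message is a function of the state, $K$ may be as small as $1$, and rare errors matter.

Several of our tools come from that literature. Choosing the best of several positions is the opportunistic signalling of Liu and Viswanath [6]; see also [7]. Quantizing a parameter and coding its index is classical [8]. Our lower bounds use the telescoping argument of [5] and a change of channel in the manner of Haroutunian [9].

Our main contribution is a lower bound on the MMSE for every retention rule, together with rules that match it up to a universal factor in the exponent. The main new step is Lemma 3.1. It shows that a retained entry conveys only $O(1)$ nats, apart from the amount by which its output is more extreme under the noise law than its input is under the signal law. We know of no earlier results for (1) with a data-dependent mask.

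Throughout, $n\ge3$, $1\le K\le n/2$, and
$$L=\log(n/K),\qquad \mu=\mathbb ER,\qquad V=\operatorname{Var}R.$$
Logarithms are natural, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The variables $Z,Z_i$ are independent standard Gaussians, with density $\varphi$ and upper tail $\bar\Phi$. The density of $\sigma Z$ is $\varphi_\sigma$. Relative entropy and mutual information are denoted by $D$ and $I$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2. The Optimal MMSE and Its Characterization

Let $\texttt{mmse}^*$ be the infimum of $\mathbb E(R-\mathbb E[R\mid\mathbf Y])^2$ over all retention rules, and put
$$\mathcal E=\log(V/\texttt{mmse}^*).$$

**Theorem 2.1.** *Let $n\ge3$, $1\le K\le n/2$ and $\sigma>0$.*

1. *There are universal constants $c,C>0$ such that*
$$c\Psi\le\mathcal E\le C\Psi,\qquad \Psi=\frac K{1+\sigma^2}+(1-\sigma)_+^2KL.$$
2. *If $\sigma\uparrow1$ and $(1-\sigma)^2L\to\infty$, then $\mathcal E=(1+o(1))(1-\sigma)^2KL$, uniformly in $K$.*

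*Proof.* See Section 3.2. ∎

**Remark 2.1.** For $\sigma\ge1$, no rule reduces the MMSE below $Ve^{-CK/\sigma^2}$, however large $n$ is. This holds even though a rule has about $KL$ nats of choice and can retain entries of size about $\sqrt{2L}$. For fixed $\sigma<1$, a single retained entry drives the MMSE to $0$.

**Remark 2.2.** For comparison, suppose $S$ is independent of $\mathbf X$ and has any size, including $n$. Given $(S,\mathbf Y)$, the $X_i$ are independent Gaussians of variance at least $v=\sigma^2/(1+\sigma^2)$. The MMSE of $R^2$ is therefore at least $2nv^2$. Now $R^2-n=2\sqrt n(R-\sqrt n)+(R-\sqrt n)^2$, and the last term is bounded in $L^2$. Hence the MMSE of $R$ is at least $v^2/2-O(n^{-1/2})$. We do not use the formulas of [2], whose unconditional estimator averages over the prior of $S$ rather than its posterior.

We next consider $I^*$, the supremum of $I(R;\mathbf Y)$ over all rules. Define
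$$\Gamma(\sigma,L)=\max_{0\le x\le\sqrt{2L}}\ \mathbb E\Big(\min\Big\{\frac{(x/\sigma+Z)^2}2,\,L\Big\}-\frac{x^2}2\Big)_+ .\tag{2}$$

**Theorem 2.2.** *For $n\ge3$, $1\le K\le n/2$ and $\sigma>0$,*
$$|I^*/K-\Gamma(\sigma,L)|\le C\big(\log(2+L+\sigma)+\sigma^{-2}\big).\tag{3}$$
*Moreover, with implied constants depending only on $\sigma$,*
$$\frac{I^*}K=\begin{cases}(1-\sigma^2)L+O(\sqrt L),&\sigma<1,\\ \sqrt{L/\pi}+O(\log(2+L)),&\sigma=1,\\ \Theta(1),&\sigma>1.\end{cases}$$

*Proof.* See Section 3.3. ∎

**Remark 2.3.** At $\sigma=1$ the information per retained entry diverges with $n/K$, while $\mathcal E/K$ stays bounded. The usual rate–distortion bound $\texttt{mmse}^*\ge ce^{-2I^*}$ therefore cannot give Theorem 2.1.

Finally, we solve the case of one retained entry.

**Theorem 2.3.** *Let $K=1$ and fix $0<\sigma<1$. Then $\texttt{mmse}^*=n^{-\gamma(\sigma)+o(1)}$ as $n\to\infty$, where*
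$$\gamma(\sigma)=\begin{cases}\dfrac{2-4\sigma^2}{1+4\sigma^2},&\sigma^2\le 1/8,\\[2ex] \bigg(\dfrac{2-\sqrt{2+2\sigma^2}}{\sqrt{2+2\sigma^2}-1}\bigg)^2,&1/8\le\sigma^2<1.\end{cases}$$

*Proof.* See Section 3.4. ∎

## 3. Proof of Theorems

### 3.1. Information inequalities

We use four standard bounds, derived in Appendix A. First,
$$\mathbb Ee^{t(R-\mu)}\le e^{t^2/2},\qquad c\le V\le1,\qquad \mathbb E(R-\mu)_+\ge c.\tag{4}$$
Second, for a deterministic set $T$ with $0\le|T|\le n/2$, the conditional density of $R$ satisfies
$$f_{R\mid\mathbf X_T}\le C(1+\|\mathbf X_T\|_2/\sqrt n).\tag{5}$$
Third,
$$\mathbb E\max_{|T|=K}\|\mathbf X_T\|_2^2\le2K(L+1).\tag{6}$$
Fourth, for $x\ge0$ and $A_m=\max_{i\le m}|Z_i|$,
$$\mathbb P(|Z|\ge x)\le e^{-x^2/2},\qquad \mathbb P(A_m<x)\le\exp\Big(-\frac{c\,me^{-x^2/2}}{1+x}\Big).\tag{7}$$
We also use the Donsker–Varadhan formula $D(P\|Q)=\sup_h\{\mathbb E_Ph-\log\mathbb E_Qe^h\}$, referred to as (DV). Bounded $h$ suffice in the supremum.

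For $0\le p\le1/2$, define the reference density
$$\nu=(1-p)\varphi_\sigma+p\nu_0,\qquad \nu_0(y)=\frac1{\pi(1+y^2)}.$$

**Lemma 3.1.** *Let $\mathbf U\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and a random set $S$ be measurable with respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, let $Y_1,\dots,Y_n$ be independent, with density $\varphi_\sigma$ for $i\notin S$ and a $\mathcal G$-measurable density $w_i$ for $i\in S$. Let $\kappa>0$ satisfy $\int\kappa(u,y)\,du\le1$ for all $y$. Then*
$$D(P_{\mathbf Y}\|\nu^{\otimes n})\le2np+\mathbb E\sum_{i\in S}(1+\lambda_i),\qquad \lambda_i=\log_+\frac{\varphi(U_i)\,w_i(Y_i)}{\nu(Y_i)\,\kappa(U_i,Y_i)}.$$

*Proof.* Assume the right side is finite. Fix $i$ and condition on $H_i=(Y_1,\dots,Y_{i-1},U_{i+1},\dots,U_n)$. This does not change the law of $Y_i$ given $\mathcal G$. Drop the index $i$ and write $B=\mathbf 1\{i\in S\}$. We claim that, under this conditioning,
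$$D(P_Y\|\nu)\le D(P_U\|\varphi)+2p+\mathbb E[B(1+\lambda)].\tag{8}$$

Take a bounded $h$ with $\int e^h\nu=1$. Put $a=\int h\varphi_\sigma$ and $g=h-a$. Since $Y\sim\varphi_\sigma$ when $B=0$,
$$\mathbb Eh(Y)=a+\mathbb E[B(1+\lambda)]+\mathbb EF(U),\qquad F(u)=\mathbb E[B(g(Y)-1-\lambda)\mid U=u].$$
Set $F=0$ where it is undefined, and let $G=(e^{g-1}-1)_+$. Jensen's inequality, $\lambda\ge0$ and $we^{-\lambda}\le\nu\kappa/\varphi$ give
$$e^{F(u)}\le1+\mathbb E[Be^{-\lambda}G(Y)\mid U=u]\le1+\frac1{\varphi(u)}\int G(y)\nu(y)\kappa(u,y)\,dy.$$
Hence $\int e^F\varphi\le1+\int G\nu$.

We have $G\le e^g$. We also have $G\le e^g-1-g$, because $g\le e^{g-1}\le(e-1)e^{g-1}$. Use the first bound against $\nu_0$ and the second against $\varphi_\sigma$. Since $\int g\varphi_\sigma=0$,
$$1+\int G\nu\le1+\int e^g\nu-(1-p)=e^{-a}+p.$$
By (DV), $a+\mathbb EF(U)\le D(P_U\|\varphi)+\log(1+pe^a)$. Also $e^a\le\int e^h\varphi_\sigma\le2$. Taking the supremum over $h$ proves (8).

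Now let $\Delta_i$ be the relative entropy of $(Y_1,\dots,Y_i,U_{i+1},\dots,U_n)$ with respect to $\nu^{\otimes i}\otimes\varphi^{\otimes(n-i)}$. Expand $\Delta_i$ and $\Delta_{i-1}$ by the chain rule, conditioning on $H_i$ in both. Averaging (8) gives
$$\Delta_i\le\Delta_{i-1}+2p+\mathbb E[B_i(1+\lambda_i)].$$
Sum over $i$ and use $\Delta_0=0$. ∎

Given $R$, the vector $\mathbf X$ is not Gaussian, so we apply the lemma to a nearby vector. Let $\boldsymbol\Theta=\mathbf X/R$, let $R'$ be a copy of $R$ independent of everything else, and put $\mathbf U=R'\boldsymbol\Theta$. Then $\mathbf U$ is standard Gaussian and independent of $R$, and
$$\mathbb E\|\mathbf X-\mathbf U\|_2^2=2V\le2.\tag{9}$$
We always apply Lemma 3.1 conditionally on $R$, with $\mathcal G$ generated by $(R,R',\boldsymbol\Theta,S)$.

**Lemma 3.2.** *In model (1), every rule satisfies*
$$I(R;\mathbf Y)\le\mathbb ED(P_{\mathbf Y\mid R}\|\nu^{\otimes n})\le2np+CK(1+\sigma^{-2})+\mathbb E\sum_{i\in S}\log_+\frac{\varphi(X_i)}{\nu(Y_i)}.\tag{10}$$
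*If $\sigma>1$, then for some $C_\sigma$ depending only on $\sigma$,*
$$\mathcal D_\sigma:=\mathbb ED(P_{\mathbf Y\mid R}\|\varphi_\sigma^{\otimes n})\le C_\sigma K.\tag{11}$$

*Proof.* The first inequality in (10) holds for any reference law. For the second, take $\kappa(u,y)=\varphi_\sigma(y-u)$ and $w_i(y)=\varphi_\sigma(y-X_i)$. With $d_i=X_i-U_i$,
$$\lambda_i\le\log_+\frac{\varphi(X_i)}{\nu(Y_i)}+\frac{|X_i^2-U_i^2|}2+\frac{|N_id_i|}{\sigma^2}+\frac{d_i^2}{2\sigma^2}.$$
By (9), the last two terms contribute at most $\sqrt{2K}/\sigma+\sigma^{-2}$ to the expected sum. By (6) and the independence of $\boldsymbol\Theta$ and $(R,R')$,
$$\mathbb E\sum_{i\in S}|X_i^2-U_i^2|\le\mathbb E|R^2-R'^2|\;\mathbb E\max_{|T|=K}\|\boldsymbol\Theta_T\|_2^2\le2\sqrt n\,\frac{2K(L+1)}n\le CK.$$
This proves (10). For (11), take $p=0$ and use $(x/\sigma+z)^2-x^2\le z^2\sigma^2/(\sigma^2-1)$. ∎

**Lemma 3.3.** *Let $\texttt{mmse}$ be the MMSE of a given rule. For every random vector $\tilde{\mathbf Y}\in\mathbb R^n$ defined jointly with $R$,*
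$$\log(1/\texttt{mmse})\le4I(R;\tilde{\mathbf Y})+D(P_{R,\tilde{\mathbf Y}}\|P_{R,\mathbf Y})+C.\tag{12}$$
*Moreover, $\log(V/\texttt{mmse})\le C\,I(R;\mathbf Y)$.*

*Proof.* Let $f$ be the optimal estimator. For $t>0$ put $\ell(r,\mathbf y)=\log((r-f(\mathbf y))^2+t)$. By (DV),
$$\log(\texttt{mmse}+t)\ge\mathbb E\ell(R,\tilde{\mathbf Y})-D(P_{R,\tilde{\mathbf Y}}\|P_{R,\mathbf Y}).$$
The density of $R$ is bounded by (5), so $\sup_b\mathbb E|R-b|^{-1/2}\le C$. Applying (DV) to $-\ell/4$ and the product of the marginals gives $-\mathbb E\ell(R,\tilde{\mathbf Y})/4\le I(R;\tilde{\mathbf Y})+C$. Let $t\to0$ to obtain (12).

Write $I=I(R;\mathbf Y)$. If $I\ge V/4$, the second claim follows from (12) with $\tilde{\mathbf Y}=\mathbf Y$. Otherwise, (4) and (DV) give $(\mathbb E[R\mid\mathbf Y]-\mu)^2\le2D(P_{R\mid\mathbf Y}\|P_R)$. Thus $\texttt{mmse}\ge V-2I$, and $\log(V/\texttt{mmse})\le4I/V$. ∎

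### 3.2. Proof of Theorem 2.1

#### 3.2.1. The lower bound on the MMSE

Fix any rule.

*Case $\sigma\ge2$.* The Gaussian logarithmic Sobolev inequality implies the following contraction [10, Theorem 5.2.1]. For $0\le\rho\le1$ and a standard Gaussian vector $\mathbf Z$ independent of $\mathbf W$,
$$D(P_{\rho\mathbf W+\sqrt{1-\rho^2}\mathbf Z}\|P_{\mathbf Z})\le\rho^2D(P_{\mathbf W}\|P_{\mathbf Z}).$$
Apply it given $R$, with $\rho=2/\sigma$ and $2\mathbf W$ equal to the output of the same rule at noise level $2$. By (11),
$$I(R;\mathbf Y)\le\mathcal D_\sigma\le4\mathcal D_2/\sigma^2\le CK/\sigma^2.$$
Lemma 3.3 gives $\mathcal E\le C\Psi$.

*Case $1/2\le\sigma\le2$.* Put $s=\min\{\sigma,1\}$ and $\delta=(1-\sigma)_+/\sigma\le1$. We use an auxiliary channel whose noise pushes each retained entry towards the origin:
$$\tilde Y_i=sU_i-\sigma\operatorname{sgn}(U_i)|Z_i|\quad(i\in S),\qquad \tilde Y_i=N_i\quad(i\notin S).$$
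Apply Lemma 3.1 with $p=0$ and $\kappa(u,y)=s\varphi_\sigma(y-su)$. For $i\in S$ we have $w_i/\kappa\le2/s$ and $|\tilde Y_i|/\sigma\le\max\{|U_i|,|Z_i|\}$. Hence $\lambda_i\le\log4+Z_i^2/2$, and
$$I(R;\tilde{\mathbf Y})\le3K.$$

It remains to bound the cost of changing the channel. Let $b_i=(X_i-sU_i)/\sigma$. Given $\mathcal G$, the relative entropy of $\tilde Y_i$ with respect to $Y_i$ is zero for $i\notin S$. For $i\in S$ it equals
$$\log2+\tfrac12\mathbb E_Z\big[(b_i+\operatorname{sgn}(U_i)|Z|)^2-Z^2\big]\le\log2+|b_i|+b_i^2/2.$$
Since $\sigma b_i=(1-s)X_i+s(X_i-U_i)$, the bounds (6) and (9) give
$$\Big(\mathbb E\sum_{i\in S}b_i^2\Big)^{1/2}\le\delta\sqrt{2KL}+C\sqrt K.$$
Data processing, the Cauchy–Schwarz inequality and (12) now yield
$$\mathcal E\le\delta^2KL+CK(1+\delta\sqrt L).\tag{13}$$
This gives $\mathcal E\le C\Psi$. It also gives the upper bound on $\mathcal E$ in part 2.

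*Case $\sigma\le1/2$.* For an estimator $f$ of finite risk, $\mathbb E[f(\mathbf Y)\mid\mathbf X,S]$ is a function $g(S,\mathbf X_S)$. By Jensen's inequality, for $t>0$,
$$\mathbb E(R-f(\mathbf Y))^2\ge t^2\,\mathbb P(|R-g(S,\mathbf X_S)|>t).\tag{14}$$
By (5),
$$\mathbb P(|R-g(S,\mathbf X_S)|\le t)\le\sum_{|T|=K}\mathbb P(|R-g(T,\mathbf X_T)|\le t)\le Ct\binom nK\le Cte^{K(L+1)}.$$
Choose $t$ so that the last expression equals $1/2$. Then $\mathcal E\le2K(L+1)+C\le C\Psi$.

#### 3.2.2. Rules that attain the bound

For $M\ge2$, let $\Lambda=2\sqrt{\log M}$ and divide $[\mu-\Lambda,\mu+\Lambda]$ into $M$ equal intervals. The *message* is the index of the interval nearest to $R$. The estimator decodes the message, with error probability $P_e$, and returns the corresponding midpoint. Its error is at most
$$(|R-\mu|-\Lambda)_++\Lambda/M+2\Lambda\mathbf 1\{\text{decoding error}\}.$$
By (4), $\mathbb E(|R-\mu|-\Lambda)_+^2\le4e^{-\Lambda^2/2}$. Therefore
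$$\texttt{mmse}^*\le C(M^{-2}+P_e)\log M.\tag{15}$$

We assign to each message an independent uniform codeword $(u_1,\dots,u_K)$ over a finite alphabet. The message depends on $\mathbf X$, but its codeword is uniform and independent of $\mathbf X$. The other codewords are independent of both. Every fixed codebook defines a rule, so (15) holds with $P_e$ averaged over codebooks.

*Pairs.* Use the alphabet $\{\pm1\}$. In the pair $(X_{2j-1},X_{2j})$, retain the larger entry if $u_j=1$ and the smaller if $u_j=-1$. Put $G_j=Y_{2j-1}+Y_{2j}$, and decode by maximizing $\sum_ju_jG_j$ over codewords.

For the true codeword, the $u_jG_j$ are independent copies of $\max\{Z_1,Z_2\}+\sqrt2\sigma Z_3$. This variable has mean $1/\sqrt\pi$. By Gaussian concentration it is sub-Gaussian with variance proxy $1+2\sigma^2$. A competing codeword differs in each place with probability $1/2$, so the Chernoff bound gives
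$$P_e\le M\Big(\frac{1+e^{-1/(2\pi(1+2\sigma^2))}}2\Big)^K\le Me^{-3c_0K/(1+\sigma^2)}$$
for a universal $c_0>0$. Take $M=\lceil e^{c_0K/(1+\sigma^2)}\rceil$. Then (15) gives
$$\mathcal E\ge cK/(1+\sigma^2),\tag{16}$$
provided $K/(1+\sigma^2)\ge C_1$ for a large universal $C_1$.

If $K/(1+\sigma^2)<C_1$, use instead the single symbol $u=\operatorname{sgn}(R-\mu)$ in every pair. Let $G=\sum_jG_j$. Then $G$ is the sum of $uRH$ and independent noise of variance $2K\sigma^2$, where
$$H=\sum_{j\le K}\max\{u\Theta_{2j-1},u\Theta_{2j}\}.$$
The vector $u\boldsymbol\Theta$ is uniform on the sphere and independent of $R$. Thus $H$ is independent of $R$, with $\mathbb EH=K/(\sqrt\pi\mu)$ and $\mathbb E(RH)^2\le K^2$. Consequently,
$$\operatorname{Cov}(R,G)=\mathbb E[|R-\mu|R]\,\mathbb EH\ge\frac K{\sqrt\pi}\,\mathbb E(R-\mu)_+\ge cK,\qquad \mathbb EG^2\le K^2+2K\sigma^2.$$
Linear estimation from $G$ gives $V-\texttt{mmse}^*\ge cK/(K+\sigma^2)$. Since $\mathcal E\ge V-\texttt{mmse}^*$, the bound (16) holds in this case too.

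*Cells.* Let $\varepsilon=1-\sigma>0$ and fix $0<\eta\le1/4$. Assume that $\varepsilon^2L\ge C_\eta$, a sufficiently large constant depending only on $\eta$. Put
$$m=\lceil e^{(1-\eta\varepsilon)L}\rceil,\qquad q=\lfloor e^L/m\rfloor\ge e^{\eta\varepsilon L}/4.$$
Form $K$ disjoint groups of coordinates, each consisting of $q$ cells of size $m$. Use the alphabet $[q]$. In group $j$, retain the entry of largest absolute value in cell $u_j$. Say that a cell *fires* if it contains an index $i$ with $|Y_i|\ge\sigma\sqrt{2L}$. The decoder chooses a codeword with the most firing cells.

Let $x=(1-2\eta\varepsilon)\sqrt{2L}$. By (7), and since $\varepsilon L\ge\sqrt{C_\eta L}$,
$$\mathbb P(A_m<x)\le\exp(-ce^{\eta\varepsilon L}/\sqrt L)\le e^{-L}.$$
Also $x-\sigma\sqrt{2L}=(1-2\eta)\varepsilon\sqrt{2L}$. So a true cell fails to fire with probability at most $\alpha=2e^{-(1-2\eta)^2\varepsilon^2L}$.

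A cell containing only noise fires with probability at most $me^{-L}\le1/q$. A competitor's cell equals the true cell with probability $1/q$, so it fires with probability at most $2/q$. These events are independent across groups.

An error requires that fewer than $\eta K$ true cells fire, or that at least $\eta K$ cells of some competitor fire. Hence
$$P_e\le2^K\alpha^{(1-\eta)K}+M2^K(2/q)^{\eta K}\le4^Ke^{-(1-2\eta)^3\varepsilon^2KL}+16^KMe^{-\eta^2\varepsilon KL}.$$
Let $\theta=\min\{(1-2\eta)^3\varepsilon^2,\ \eta^2\varepsilon/2\}$ and $M=\lceil e^{\theta KL/2}\rceil$. Then (15) gives
$$\mathcal E\ge\theta KL-\log(2+\theta KL)-CK.\tag{17}$$

For $\eta=1/4$ we have $\theta\ge\varepsilon^2/32$. So $\mathcal E\ge c\varepsilon^2KL$ once $\varepsilon^2L$ exceeds a universal constant. Below that constant, the same bound follows from (16). Together with (16), this proves $\mathcal E\ge c\Psi$.

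In part 2, $\theta=(1-2\eta)^3\varepsilon^2$ eventually, for each fixed $\eta$. Apply (17) and then let $\eta\to0$. ∎

### 3.3. Proof of Theorem 2.2

*Upper bound.* Take $p=K/n=e^{-L}$ in (10). Since $\nu\ge\max\{\varphi_\sigma/2,\ e^{-L}\nu_0\}$,
$$\log_+\frac{\varphi(x)}{\nu(y)}\le\Big(\min\Big\{\frac{y^2}{2\sigma^2},L\Big\}-\frac{x^2}2\Big)_++\log(1+y^2)+\log(2+2\sigma).$$
Evaluate this at $(X_i,Y_i)$ for $i\in S$. The first term on the right vanishes if $|X_i|>\sqrt{2L}$. Its mean given $(\mathbf X,S)$ is therefore at most $\Gamma$. By Jensen's inequality and (6),
$$\mathbb E\sum_{i\in S}\log(1+Y_i^2)\le K\log(3+2L+\sigma^2).$$
This gives the upper bound in (3).

*Lower bound.* Let $x$ attain the maximum in (2), and put $m=\lceil(2+L)^2e^{x^2/2}\rceil$. If $m>e^L/2$, then $\Gamma\le L-x^2/2\le C\log(2+L)$ and there is nothing to prove. Otherwise let $q=\lfloor e^L/m\rfloor\ge2$, and form groups and cells as in Section 3.2.2.

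Let $u_1,\dots,u_K$ be the first base-$q$ digits of $F_R(R)$, where $F_R$ is the distribution function of $R$. They are independent and uniform. In group $j$, retain the entry of largest absolute value in cell $u_j$. Given $R$, the law of $\mathbf X$ is invariant under permutations. So the entries in a chosen cell are still i.i.d. standard Gaussian, and the retained absolute value has the law of $A_m$.

Fix a group and write $u$ for its digit. Let $T_v$ be the largest $|Y_i|$ in cell $v$, and define
$$\psi(t)=\big(\min\{t^2/(2\sigma^2),\log(mq)\}-\log m\big)_+\in[0,\log q].$$
Use the trial posterior for $u$ that is proportional to $e^{\psi(T_v)}$. This gives
$$I(u;\mathbf Y)\ge\mathbb E\psi(T_u)-\mathbb E\log\Big(\frac1q\sum_ve^{\psi(T_v)}\Big).\tag{18}$$
We have $e^{\psi(T_u)}\le q$. For a cell containing only noise,
$$\mathbb Ee^{\psi(T_v)}\le1+\mathbb Ee^{\min\{Z^2/2,L\}}\le2+2\sqrt{L/\pi}.$$
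By Jensen's inequality, the subtracted term in (18) is at most $C\log(2+L)$.

The variable $|a+\sigma Z|$ is stochastically increasing in $a\ge0$, and $\psi\le L$. Hence
$$\mathbb E\psi(T_u)\ge\mathbb E\psi(|x+\sigma Z|)-L\,\mathbb P(A_m<x)\ge\Gamma-C\log(2+L).$$
The last step uses (7), $mq\ge e^L/2$ and $\log m\le x^2/2+C\log(2+L)$. Since the digits are independent functions of $R$, we have $I(R;\mathbf Y)\ge\sum_jI(u_j;\mathbf Y)$. This proves (3).

*The three regimes.* For $\sigma\le1$, use $\min\{a,L\}\le\sigma^2a+(1-\sigma^2)L$ in (2). This gives
$$\Gamma\le(1-\sigma^2)L+\sqrt{2L}\,\mathbb EZ_++\tfrac12=(1-\sigma^2)L+\sqrt{L/\pi}+\tfrac12.$$
For $\sigma<1$, the choice $x=\sigma\sqrt{2L}$ gives $\Gamma\ge(1-\sigma^2)L-\sqrt{2L}$.

For $\sigma=1$, take $t=2\sqrt{\log(2+L)}$ and $x=(\sqrt{2L}-t)_+$. Then
$$\Gamma\ge x\,\mathbb E[Z\mathbf 1\{0<Z<t\}]=\sqrt{L/\pi}-O(t).$$

For $\sigma>1$, the upper bound on $I^*$ is (11). The lower bound follows from (16) and Lemma 3.3. ∎

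### 3.4. Proof of Theorem 2.3

Here $L=\log n$. Let $P_{\rm orth}(M,b)$ be the least error probability for $M$ equiprobable signals $b\mathbf e_1,\dots,b\mathbf e_M$ in white Gaussian noise of variance $\sigma^2$. It is attained by choosing the largest coordinate. We use the classical error exponent of orthogonal signals [11, Section 8.2]. If $M\to\infty$ and $b/(\sigma\sqrt{2\log M})\to z\ge0$, then
$$P_{\rm orth}(M,b)=M^{-\xi(z)+o(1)},\qquad \xi(z)=\begin{cases}(z-1)_+^2,&z\le2,\\ z^2/2-1,&z\ge2.\end{cases}\tag{19}$$
The function $\gamma$ in the theorem satisfies
$$\gamma(\sigma)=\max_{0\le a\le1}\min\{2(1-a^2),\ \xi(a/\sigma)\}.\tag{20}$$
Indeed, the maximum occurs where the two terms agree. With $z=a/\sigma$, this happens at $z=1/(\sqrt{2+2\sigma^2}-1)$ if $\sigma^2\ge1/8$, and at $z^2=6/(1+4\sigma^2)$ otherwise.

#### 3.4.1. A rule with exponent $\gamma$

Let $a\in(0,1)$ attain (20). Form $M=\lfloor n/m\rfloor$ cells of size $m=\lceil n^{a^2}\rceil$, one for each message. Retain the largest entry in the cell of the message, and decode from the position of the largest $Y_i$.

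As in Section 3.3, the chosen cell has i.i.d. standard Gaussian entries. Fix $0<a'<a$. The retained entry exceeds $a'\sqrt{2L}$, except with probability smaller than every power of $1/n$. By (15) and (19),
$$\texttt{mmse}^*\le n^{-2(1-a^2)+o(1)}+n^{-\xi(a'/\sigma)+o(1)}.$$
Now let $a'\uparrow a$.

#### 3.4.2. No rule has a larger exponent

Fix any rule, with retained index $i_*$. We first extract a set of positions that are used with similar probabilities and amplitudes. For integers $0\le b\le2\sqrt L$, let
$$E_{i,b}=\{i_*=i,\ b\le|X_i|<b+1\}.$$
By (7), these events cover probability at least $1-1/n$. Those of probability below $n^{-2}$ have total probability $o(1)$. Group the others by $b$ and by the dyadic interval containing $\mathbb P(E_{i,b})$. There are $O(L^{3/2})$ groups. So for large $n$ there are a value $b$ and a set $\mathcal I$ of $M$ positions with
$$\omega:=\sum_{i\in\mathcal I}\mathbb P(E_{i,b})\ge cL^{-3/2},\qquad \mathbb P(E_{i,b})\ge\frac\omega{2M}\quad(i\in\mathcal I).$$

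*Resolution.* Take $g$ as in (14). By (5) and (7),
$$\sum_{i\in\mathcal I}\mathbb P\big(b\le|X_i|<b+1,\ |R-g(i,X_i)|\le t\big)\le CMe^{-b^2/2}t.$$
Choose $t$ so that the right side equals $\omega/2$. Then (14) gives
$$\texttt{mmse}\ge c\,\omega^3e^{b^2}/M^2.\tag{21}$$

*Confusion.* Suppose $M\ge2$. Let $Q_i$ be the law of $(X_i,R)$ given $E_{i,b}$. Consider the following experiment. Draw $(x_i,r_i)\sim Q_i$ independently for $i\in\mathcal I$, and draw $J$ uniformly from $\mathcal I$. The task is to estimate $r_J$ from $x_J\mathbf e_J+\mathbf N$. Our $\texttt{mmse}$ is at least $\omega/2$ times the MMSE of this experiment.

Reveal all the pairs $(x_i,r_i)$, and replace the observation by $(b+1)\mathbf e_J+\mathbf N$. This can only lower the MMSE. Indeed, the old observation can be simulated by multiplying coordinate $i$ by $x_i/(b+1)$ and adding independent Gaussian noise.

The posterior $(\pi_i)$ of $J$ is now exchangeable and independent of $(r_i)$. The posterior variance of $r_J$ is $\frac12\sum_{i\ne j}\pi_i\pi_j(r_i-r_j)^2$. Also
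$$\mathbb E\sum_{i\ne j}\pi_i\pi_j\ge1-\mathbb E\max_i\pi_i=P_{\rm orth}(M,b+1).$$
By exchangeability,
$$\texttt{mmse}\ge\frac\omega4\,P_{\rm orth}(M,b+1)\cdot\frac1{M(M-1)}\sum_{i\ne j}\mathbb E(r_i-r_j)^2.$$
The average of the laws of the $r_i$ is at most $2/\omega$ times the law of $R$, so its density is at most $C/\omega$. The average of $\mathbb P(|r_i-r_j|\le t)$ over $i\ne j$ is therefore at most $Ct/\omega$. Taking $t=c\omega$ gives
$$\texttt{mmse}\ge c\,\omega^3P_{\rm orth}(M,b+1).\tag{22}$$

Finally, take any sequence of rules with $n\to\infty$. Pass to a subsequence along which $\log M/L\to h\le1$ and $b/\sqrt{2L}\to a$. By (21), $\limsup\log(1/\texttt{mmse})/L\le2(h-a^2)$, which suffices if $h\le a^2$. If $h>a^2$, then $M\to\infty$. By (19), (21) and (22), the same upper limit is then at most
$$h\min\Big\{2\Big(1-\frac{a^2}h\Big),\ \xi\Big(\frac a{\sigma\sqrt h}\Big)\Big\}\le h\gamma(\sigma)\le\gamma(\sigma),$$
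where we used (20). ∎

## 4. Conclusion

We determined how far the MMSE of the norm can be reduced by choosing which $K\le n/2$ entries to retain, up to a universal factor in the exponent. For $\sigma\ge1$, choosing one entry from each of $K$ pairs is already optimal in this sense. For fixed $\sigma<1$, the exponent gains a factor of order $\log(n/K)$. Its leading constant was found as $\sigma\uparrow1$ with $(1-\sigma)^2\log(n/K)\to\infty$, and for $K=1$ at every fixed $\sigma<1$. We have not found this constant for fixed $\sigma$ and $K\ge2$, and we have not treated $K>n/2$.

## Appendix A. Derivation of Eqs. (4)–(7)

For (5), put $j=n-|T|\ge\max\{2,n/2\}$ and $b=\|\mathbf X_T\|_2$. Let $f_j$ be the $\chi^2_j$ density. The conditional density of $R$ at $r=\sqrt{b^2+v}$ is
$$2rf_j(v)\le2bf_j(v)+2\sqrt vf_j(v).$$
Evaluating at the maxima and using Stirling's formula gives $f_j(v)\le C/\sqrt j$ and $\sqrt vf_j(v)\le C$. This proves (5).

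The first bound in (4), and $V\le1$, follow from Gaussian concentration for $1$-Lipschitz functions. The two lower bounds hold because $R$ has a bounded density and $\mathbb E(R-\mu)_+=\frac12\mathbb E|R-\mu|$.

The bounds (7) follow from $ce^{-x^2/2}/(1+x)\le2\bar\Phi(x)\le e^{-x^2/2}$.

For (6), note that $\|\mathbf X_T\|_2^2\le2KL+\sum_{i\le n}(X_i^2-2L)_+$ whenever $|T|=K$. Moreover,
$$\mathbb E(Z^2-2L)_+\le\int_{2L}^\infty e^{-v/2}\,dv=2K/n.$$
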